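# A SIZE–DEPTH TRADE-OFF FOR HEDGING COST FORMULAS WITH MARGIN REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

Under constraints on portfolio weights alone, the cost of hedging a European claim in a Black–Scholes market is one expectation of one supremum of the payoff. This paper determines how closely that form can be recovered when margin requirements also make the wealth dynamics nonlinear. We consider formulas with $k$ nested pairs of an expectation and a supremum that use the payoff only through its values. The size of a formula bounds the number of payoff values in its integrand, the magnitude of the integrand, and the number of bits in all decisions but the last. Suppose that there are $n$ independent lognormal stocks with a common volatility, that the margins lie in $(0,1]$, and that some admissible position incurs an interest cost. The smallest formula valuing all lower semicontinuous payoffs in $[0,1]$ to within $\varepsilon$ then has size $n^{\Theta(1/(k\varepsilon))}$, provided that $k\varepsilon$ is small and $n$ exceeds a fixed power of $1/\varepsilon$. The lower bound needs no complexity-theoretic hypothesis.

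KEY WORDS: margin requirements, superreplication, face-lifting, nonlinear wealth dynamics, scenario trees, lower bounds

## 1. INTRODUCTION

A margin account affects a hedger in two ways. It caps the positions that a given amount of equity can support. It also makes those positions costly to carry, because the proceeds of short sales earn no interest and margin loans are charged more than the lending rate. Constraints of the first kind were analyzed by Cvitanić and Karatzas (1993), and costs of the second kind by El Karoui, Peng, and Quenez (1997).

When only the cap is present and the coefficients are constant, the hedging problem is essentially static. Broadie, Cvitanić, and Soner (1998) showed that one replaces the payoff by a weighted supremum of its values, now called its face-lift, and takes a Black–Scholes expectation. Cuoco and Liu (2000) treated the two frictions together. In their Theorem 4 the face-lift still absorbs the cap, but the expectation becomes a stochastic control problem, or equivalently a quasi-linear PDE. They observe that the linear characterization is lost. This leaves open whether a more elaborate face-lift, or a few face-lifts alternating with expectations, could absorb the interest costs too.

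This paper answers the question for formulas that use the payoff through its values. Call the number of expectation–supremum pairs in a formula its depth. For independent stocks, positive margins, small $\varepsilon$, and $n$ at least a fixed power of $1/\varepsilon$, we show that the least size of a depth-$k$ formula with error $\varepsilon$ lies between

$$
n^{c\Gamma/(k\varepsilon)-1}\qquad\text{and}\qquad n^{12\Gamma/(k\varepsilon)+4}.
$$

Here $\Gamma>0$ is an average of the interest costs of the largest admissible long and short positions. The constant $c$ is positive, and it can be taken to be absolute when the borrowing rate exceeds neither the volatility nor one. A single generalized face-lift must therefore have size $n^{\Omega(1/\varepsilon)}$. Polynomial size becomes possible exactly when the depth reaches order $1/\varepsilon$. The claims that prove the lower bound equal their own face-lifts, so computing the usual face-lift first does not help.

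Earlier work on the limits of face-lifting has a different aim. Chassagneux, Elie, and Kharroubi (2015) identify the local volatility models in which a terminal face-lift enforces constraints on share holdings, with linear wealth dynamics. On the numerical side, sampling methods of polynomial cost exist for some gradient-dependent PDEs; see Hutzenthaler, Jentzen, and Kruse (2022) and the recent preprint arXiv:2612.44687. Theorem 1.1 of the former assumes that the coordinatewise Lipschitz constants of the nonlinearity have a bounded sum, whereas lost interest makes this sum grow like $n$. Lower bounds for particular methods are given by Hutzenthaler and Nguyen (2025) for multilevel Picard iteration and by Reaiche (2016) for sampled scenario trees. Our bound concerns a whole class of formulas, in which exact global maximization is free.

The closest earlier results come from the theory of interactive proofs, where alternating expectations and maxima are called Arthur–Merlin games. Babai and Moran (1988) showed how to trade rounds for size (see also Goldreich, Vadhan, and Wigderson 2002). Aiello, Goldwasser, and Håstad (1990) used circuit lower bounds to show that, relative to an oracle, the number of rounds cannot be cut by an unbounded factor at polynomial cost.

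In those games the payoff sees the entire history, and the player cannot influence chance. A European payoff sees only terminal prices, the dual control moves the same coordinates as the noise, and the margin limits how sharply a face-lifted payoff can vary. Our main construction shows that terminal prices can nevertheless enforce $m$ successive decisions while retaining a price difference of order $1/m$. A direct second-moment argument then gives the exponent.

Section 2 sets out the market, and Section 3 states the main theorem. Section 4 proves the upper bound. Section 5 constructs the claims used in Section 6 for the lower bound. Section 7 treats zero margins and correlated stocks, and Section 8 concludes. The longer proofs are in the Appendix.

## 2. THE ECONOMIC SETTING

The horizon is normalized to one. For vectors, $|\cdot|$ denotes the maximum norm, and all Lipschitz constants refer to it.

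*Securities Market.* Information is generated by an $n$-dimensional Brownian motion $w$, with augmented filtration $\{\mathcal F_t\}$. The stocks pay no dividends and satisfy

$$
dS_i=S_i(\mu\,dt+\sigma\,dw_i),\qquad S_i(0)=1,
$$

for constants $\mu$ and $\sigma>0$. The lending and borrowing rates are constants with $0\le r\le R$.

*Margin Requirements.* We use the model of Cuoco and Liu (2000). The proportional margins on long and short positions are $\lambda_+$ and $\lambda_-$, and a fraction $\iota\in[0,1]$ of the short margin is held in cash. Portfolio weights $\xi$ must lie in

$$
K=\Big\{\xi:\lambda_+\sum_i\xi_i^++\lambda_-\sum_i\xi_i^-\le1\Big\}.
$$

With $\rho=r(1+\iota\lambda_-)$, the rate of return on wealth is the frictionless rate plus

$$
g(\xi)=-\rho\sum_i\xi_i^--(R-r)\Big(1-\sum_i\xi_i^+-\iota\lambda_-\sum_i\xi_i^-\Big)^-.
$$

The following condition is in force except in Corollary 2.

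ASSUMPTION 1. *Both $\lambda_+$ and $\lambda_-$ lie in $(0,1]$.*

We measure the nonlinearity by

$$
\Gamma=\frac{\rho+(R-r)(1-\lambda_+)}{\lambda_++\lambda_-}. \tag{1}
$$

This is the average of the costs $-g$ of the largest long and the largest short position in one stock, weighted so that the two positions cancel. It is zero exactly when $g$ vanishes on $K$.

*Claims and Hedging Costs.* Payoffs are written as functions of the variables $x_i=r-\sigma^2/2-\log S_i(1)$. A *claim* is a lower semicontinuous function $b:\mathbb R^n\to[0,1]$, and $P(b)$ is its minimal superreplication cost at time zero. Its face-lift is

$$
\hat b(x)=\sup_{y\in\mathbb R^n}b(x+y)e^{-\delta(y)},\qquad
\delta(y)=\max_i\max\{y_i^+/\lambda_-,\ y_i^-/\lambda_+\}.
$$

Since $\delta$ is subadditive,

$$
\hat b(x+y)\le e^{\delta(y)}\hat b(x). \tag{2}
$$

Let $\mathcal N=[-(R-r),\,r+\iota\lambda_-R]^n$. For $\nu\in\mathcal N$ put

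$$
\tilde g(\nu)=\min\{\tau\ge0:\ -\tau\le\nu_i\le\rho+\iota\lambda_-\tau\ \text{ for all }i\}. \tag{3}
$$

This function is convex, takes values in $[0,R-r]$, and has a Lipschitz constant independent of $n$. Minimizing first over $\nu$ and then over $\tau$ gives $g(\xi)=\min_{\nu\in\mathcal N}[\tilde g(\nu)+\xi^\top\nu]$. Hence $\tilde g$ is the conjugate function used by Cuoco and Liu.

Put $B=-w$ and $X^\nu=\sigma B(1)+\int_0^1\nu(t)\,dt$. For constant coefficients, Theorem 4 of Cuoco and Liu (2000) states that

$$
P(b)=e^{-r}\sup_\nu\mathrm E\Big[\hat b(X^\nu)\exp\Big(-\int_0^1\tilde g(\nu(t))\,dt\Big)\Big], \tag{4}
$$

where $\nu$ ranges over the progressively measurable $\mathcal N$-valued processes. We call these processes controls. Apart from textbook facts, (4) is the only result used without proof.

## 3. VALUATION FORMULAS

A *formula of depth $k$ and size $s\ge1$* is a functional on claims of the form

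$$
\Phi(b)=\mathrm E_{c_1}\max_{a_1}\ \mathrm E_{c_2}\max_{a_2}\cdots\mathrm E_{c_k}\sup_{a_k}\ F(c_1,a_1,\dots,c_k,a_k;\,b), \tag{5}
$$

with the following properties.

(a) The $c_j$ are independent random elements of arbitrary spaces. Their laws, and the ranges of the decisions $a_j$, do not depend on $b$.

(b) The vector $(a_1,\dots,a_{k-1})$ has at most $2^s$ possible values. The range of $a_k$ is unrestricted.

(c) We have $|F|\le s$. Given the $c_j$ and $a_j$, the number $F$ is determined by at most $s$ values of $b$. Each evaluation point may depend on the values already seen.

(d) The function $\sup_{a_k}F$ is measurable in $(c_1,\dots,c_k)$.

Nothing is required to be computable, and the formula may be designed for a given market, dimension, and accuracy.

REMARK 1. The formula of Broadie et al. (1998) has depth one and size one. Depth one also includes the expected optimal value of a sampled scenario tree. It includes pathwise dual formulas of the kind studied by Rogers (2007), whenever the penalized payoff satisfies (c). Some restriction like (b) is needed for $k\ge2$, since otherwise an entire control in (4) would count as one decision.

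Let $s^*(n,k,\varepsilon)$ be the least integer size of a depth-$k$ formula such that $|\Phi(b)-P(b)|\le\varepsilon$ for every claim $b$.

THEOREM 1. *Suppose that $\Gamma>0$, and let $\gamma=e^{-R}\min\{1,\sigma/R\}\,\Gamma$. There is an $n_0$, depending only on $(\sigma,r,R,\lambda_+,\lambda_-,\iota)$, such that*

$$
n^{10^{-7}\gamma/(k\varepsilon)-1}\ \le\ s^*(n,k,\varepsilon)\ \le\ n^{12\Gamma/(k\varepsilon)+4} \tag{6}
$$

*whenever $k\ge1$, $0<\varepsilon\le e^{-R}/20$, and $n\ge\max\{n_0,\varepsilon^{-24}\}$. The lower bound remains true if accuracy is required only for claims with $\hat b=b$.*

The proof occupies Sections 4–6. There, "$n$ large" means that $n$ exceeds a bound depending only on the six market parameters. Constants in $O(\cdot)$ depend only on these parameters as well.

COROLLARY 1. *If $\Gamma=0$, an exact formula of depth one and size one exists. If $\Gamma>0$, formulas of depth $k(\varepsilon)$, error $\varepsilon$, and size bounded by a fixed polynomial in $n$ and $1/\varepsilon$ exist for all $n$ and all small $\varepsilon$ if and only if*

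$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon\,k(\varepsilon)>0.
$$

*Proof.* The first assertion is Proposition 1 below with $m=1$. For necessity in the second, apply (6) with $n=\lceil\varepsilon^{-24}\rceil$. Sufficiency follows from the bound (9) below, which holds for every $n$. □

## 4. AN UPPER BOUND

We first show that delaying a control by $1/m$ costs only $O(\Gamma/m)$, in any dimension. Piecewise constant approximation of controls is classical (Krylov 1999). Here the face-lift pays for the delay.

By (1),

$$
\bar v:=\rho-\lambda_-\Gamma=\lambda_+\Gamma-(R-r)(1-\lambda_+).
$$

Thus $\nu_0=(\bar v,\dots,\bar v)$ belongs to $\mathcal N$, and $\tilde g(\nu_0)=\bar v^-\le\Gamma$. If $\nu\in\mathcal N$ and $\tau=\tilde g(\nu)$, then (3) gives

$$
\frac{\nu_i-\bar v}{\lambda_-}\le\Gamma+\iota\tau,\qquad
\frac{\bar v-\nu_i}{\lambda_+}\le\tau+\frac{\bar v+\tau(1-\lambda_+)}{\lambda_+}\le\tau+\Gamma.
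$$

Consequently,

$$
\delta(\nu-\nu_0)+\tilde g(\nu_0)-\tilde g(\nu)\le2\Gamma\qquad(\nu\in\mathcal N). \tag{7}
$$

Let $c_1,\dots,c_m$ be the increments of $\sigma B$ over successive intervals of length $1/m$. With each $\nu_j$, $j\ge1$, ranging over $\mathcal N$, define

$$
\begin{aligned}
P_m(b)=e^{-r}\,&\mathrm E_{c_1}\max_{\nu_1}\cdots\mathrm E_{c_{m-1}}\max_{\nu_{m-1}}\mathrm E_{c_m}\sup_y\\
&b\Big(\sum_{j=1}^mc_j+\frac1m\sum_{j=0}^{m-1}\nu_j+y\Big)
\exp\Big(-\delta(y)-\frac1m\sum_{j=0}^{m-1}\tilde g(\nu_j)\Big).
\end{aligned} \tag{8}
$$

PROPOSITION 1. *Every claim satisfies $P_m(b)\le P(b)\le e^{2\Gamma/m}P_m(b)$.*

*Proof.* The innermost supremum replaces $b$ by $\hat b$, which is bounded and Lipschitz by (2). Backward induction therefore identifies $P_m(b)$ with the supremum in (4) over step controls. These equal $\nu_0$ on $[0,1/m)$ and an $\mathcal F_{j/m}$-measurable vector on each later interval $[j/m,(j+1)/m)$. This proves the first inequality.

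Given any control $\nu$, let $\nu_j$ be its average over $[(j-1)/m,j/m]$ for $1\le j\le m$. Let $\nu'$ be the step control with successive values $\nu_0,\dots,\nu_{m-1}$. Then $X^\nu=X^{\nu'}+(\nu_m-\nu_0)/m$, and Jensen's inequality gives

$$
\int_0^1\tilde g(\nu)\,dt\ge\int_0^1\tilde g(\nu')\,dt+\frac{\tilde g(\nu_m)-\tilde g(\nu_0)}m.
$$

By (2) and (7), the integrand in (4) for $\nu$ is at most $e^{2\Gamma/m}$ times that for $\nu'$. □

The next lemma exchanges depth for size. It adapts to (5) the speed-up of Babai and Moran (1988) and the scenario tree estimate of Shapiro (2006).

LEMMA 1. *Let $\Phi$ have depth $m$ and size $s$, with $|F|\le\bar F\le s$. Let $1\le k\le m$, $\eta>0$, and $T=\lceil4\bar F^2sm^2/\eta^2\rceil$. There is a formula $\Phi'$ of depth $k$ and size $sT^{\lceil m/k\rceil}$ such that $|\Phi'(b)-\Phi(b)|\le\eta$ for every claim.*

*Proof.* Given in the Appendix. □

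*Proof of the upper bound in Theorem 1.* Take $m=\lceil6\Gamma/\varepsilon\rceil$. Since $P\le1$, Proposition 1 gives $|P-P_m|\le\varepsilon/3$.

By (2) and (3), restricting each coordinate of each $\nu_j$ in (8) to a grid of $O(1/\varepsilon)$ points changes the value by at most $\varepsilon/3$. The result is a formula of depth $m$ and size $s_0=O(n\varepsilon^{-2})$, with $\bar F=1$.

If $k>m$, add trivial stages at the front. Otherwise apply Lemma 1 with $\eta=\varepsilon/3$. In both cases

$$
s^*(n,k,\varepsilon)\le s_0\,T^{\lceil6\Gamma/(k\varepsilon)\rceil},\qquad s_0,\,T=O(n\varepsilon^{-6}). \tag{9}
$$

If $n\ge\varepsilon^{-24}$ is large, then $s_0,T\le n^2$, and the upper bound in (6) follows. □

## 5. CLAIMS THAT ENFORCE A SEQUENCE OF DECISIONS

### 5.1. Removing the Running Cost

Consider two choices of constants.

| | $\underline\nu$ | $d$ | $L$ | $\chi$ |
|---|---|---|---|---|
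| Case I | $0$ | $\rho$ | $1$ | $e^{-r}$ |
| Case II | $-(R-r)$ | $R(1+\iota\lambda_-)$ | $(1-\lambda_+)/(\lambda_++\lambda_-)$ | $e^{-R}$ |

Case I uses only the interest lost on short sales, while Case II also uses the borrowing spread. Because $R(1+\iota\lambda_-)\ge\rho+R-r$, the two values of $Ld$ add up to at least $\Gamma$. We fix a case with $Ld\ge\Gamma/2$. Since $d\le2R$,

$$
L\min\{d,\sigma\}\ge e^R\gamma/4. \tag{10}
$$

Let $\mathcal U$ be the set of controls with values in $[\underline\nu,\underline\nu+d]^n$, and put $U(f)=\sup_{\nu\in\mathcal U}\mathrm Ef(X^\nu)$.

LEMMA 2. *Let $f:\mathbb R^n\to(0,1]$ have an $L$-Lipschitz logarithm and not depend on the last $H\ge1$ coordinates. Write $\bar x$ for the average of those coordinates. Put $b=f$ in Case I and $b=f\exp(-(\bar x+R-r)^+)$ in Case II. Then $\hat b=b$ and*

$$
|P(b)-\chi U(f)|=O(H^{-1/2}).
$$

*Proof.* In Case I, $|y|\le\delta(y)$, so $\hat b=b$. The projection $\nu'$ of a control $\nu$ onto $[0,\rho]^n$ satisfies $|\nu-\nu'|\le\tilde g(\nu)$ by (3). Hence $f(X^\nu)e^{-\int\tilde g(\nu)}\le f(X^{\nu'})$. Since $\tilde g$ vanishes on $[0,\rho]^n$, (4) gives $P(b)=e^{-r}U(f)$.

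In Case II,

$$
\log b(x+y)-\log b(x)\le L|y|+\max_iy_i^-\le(1-\lambda_+)\delta(y)+\lambda_+\delta(y),
$$

so again $\hat b=b$. Now $\mathcal U$ contains all controls. Let $\zeta$ be the average of the last $H$ coordinates of $\sigma B(1)$. Because $\nu_i\ge-\tilde g(\nu)$,

$$
(\bar X^\nu+R-r)^++\int_0^1\tilde g(\nu)\,dt\ge R-r-|\zeta|.
$$

Setting the last $H$ coordinates of $\nu$ equal to $-(R-r)$ leaves $f(X^\nu)$ unchanged and makes the left side at most $R-r+|\zeta|$. Thus $|P(b)-e^{-R}U(f)|\le\mathrm E(e^{|\zeta|}-1)=O(H^{-1/2})$. □

### 5.2. Records, Registers, and Sensors

Fix an integer $m$ with $2\le m\le n^{1/22}$. Put

$$
h=\frac1{m+1},\qquad t_j=jh,\qquad\theta=10^{-4}h.
$$

Let $G$ be the least power of two with $G\ge1/\theta$, and set

$$
\begin{gathered}
N=\lceil100m\theta^{-2}+\log_2n\rceil,\qquad H=\lceil n^{1/4}\rceil,\qquad u=\lceil n^{1/2}\rceil,\\
J=N\log_2G+3m\lceil\log_2n\rceil,\qquad\ell=2uJ.
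\end{gathered}
$$

A *report* is a vector of $N$ angles, each a multiple of $2\pi/G$ modulo $2\pi$. We identify it with a string of $N\log_2G$ bits. A *label* is a string of $\ell$ bits. A *record* is a sequence

$$
\omega=(y_1,\alpha_1,\dots,y_m,\alpha_m)
$$

of reports $y_j$ and labels $\alpha_j$. The bits of $(y_j,\alpha_j)$ are said to be *due at* $t_j$.

The stocks are assigned to three disjoint uses.

- The first $N$ stocks are *sensors*, with readings $z_i=(x_i-\underline\nu)/\sigma$.
- Each bit position of a record receives two *registers*. A register is a block of $H$ stocks, and its reading is the average of $(x_i-\underline\nu)/d$ over the block.
- The last $H$ stocks are reserved for Lemma 2.

Since $J=O(m^4\log n)$, this requires $O(n^{3/4}m^5\log n)=o(n)$ stocks. The assignment is therefore possible for large $n$, and a record has at most $n/2$ bits. Any remaining stocks are ignored.

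For a bit due at $t_j$, the *target* of its pair of registers is $(1-t_j,0)$ if the bit is 1, and $(0,1-t_j)$ if it is 0. A control moves a register at a speed between zero and one. It must therefore choose between the two targets at about time $t_j$.

Define the discrepancy $D(x,\omega)$ as the larger of two quantities. The first is the greatest distance of a register reading from its target under $\omega$. The second is

$$
\max_{1\le j\le m}\ \frac12\Big(e^{-(1-t_j)/2}-\frac1N\sum_{i=1}^N\big[\cos(z_i-y_{ji})-z_i\big]\Big). \tag{11}
$$

The cosine rewards a report for forecasting the sensors, so a good report must reveal their position when it is due. This is the principle of a proper scoring rule (Savage 1971), which Azar and Micali (2012) applied to proof systems. The term $-z_i$ removes any gain from moving the sensors.

For a function $V$ from records to $\{0,1\}$, put

$$
\phi_V(x)=\max_\omega\ V(\omega)\min\big\{1,\ (2-D(x,\omega)/\theta)^+\big\}.
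$$

This function is Lipschitz with constant $1/(\theta\min\{d,\sigma\})$. Suppose that

$$
0<\Delta\le L\theta\min\{d,\sigma\}. \tag{12}
$$

Then Lemma 2 applies to $f_V=\exp(-\Delta(1-\phi_V))$, and we write $b_V$ for the resulting claim.

The two targets of a bit are at least $h>4\theta$ apart. For each $x$, at most one record therefore has $D(x,\omega)<2\theta$. It follows that

$$
b_V(x)\ \text{depends on }V\text{ through at most one record, determined by }x\text{ alone.} \tag{13}
$$

### 5.3. Two Kinds of Claims

A *labeling rule* $\psi$ assigns a label to each sequence of reports $(y_1,\dots,y_j)$ with $1\le j\le m$. A record, or an initial segment of one, *follows* $\psi$ if each of its labels satisfies $\alpha_j=\psi(y_1,\dots,y_j)$. Let $V_\psi$ be the indicator of the records that follow $\psi$.

Call $V$ *sparse* if one can attach a list of at most $n$ reports to each segment $(y_1,\alpha_1,\dots,y_j,\alpha_j)$, $1\le j<m$, with the following property. Whenever $V(\omega)=1$, some report $y_{j+1}$ of $\omega$ is on the list attached to the segment preceding it.

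PROPOSITION 2. *Let $n$ be large.*

(a) *For each labeling rule $\psi$, some $\nu\in\mathcal U$ has $\Pr(\phi_{V_\psi}(X^\nu)=1)\ge0.9$.*

(b) *If $V$ is sparse, every $\nu\in\mathcal U$ has $\Pr(\phi_V(X^\nu)>0)\le0.1$.*

*Proof.* Given in the Appendix. □

## 6. THE LOWER BOUND

Claims built from labeling rules thus cost more to hedge than claims built from sparse functions. We now define a random function that is usually sparse, but whose claims a small depth-one formula values almost as highly as the first kind.

A *node* is a segment $(y_1,\alpha_1,\dots,y_j,\alpha_j)$ with $1\le j\le m$. In particular, records are nodes. A *link* consists of a node with $j<m$ followed by one more report, and it *leaves* that node. The initial segments of a record comprise $m$ nodes and $m-1$ links, which we say lie on the record.

Let $M$ contain each node and each link independently with probability $q=2^{-J}$. Put $V_M(\omega)=1$ if $M$ contains all the nodes on $\omega$ and at least one link on $\omega$. Put $V_M(\omega)=0$ otherwise.

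A given node is left by more than $n$ links of $M$ with probability at most $(qG^N)^n\le2^{-n}$. There are at most $m2^{n/2}$ nodes. Hence, for large $n$,

$$
\Pr(V_M\text{ is sparse})\ge0.9. \tag{14}
$$

Let $\psi$ be uniformly distributed over the labeling rules. We abbreviate $b_{V_\psi}$ and $b_{V_M}$ to $b_\psi$ and $b_M$.

PROPOSITION 3. *For large $n$, every formula $\Phi$ of depth one and size $s<u^{m-1}$ satisfies*

$$
\mathrm E_M\Phi(b_M)\ge\mathrm E_\psi\Phi(b_\psi)-2/n.
$$

*Proof.* Given in the Appendix. □

PROPOSITION 4. *Let $n$ be large, $2\le m\le n^{1/22}$, and $n^{-1/24}\le\varepsilon\le e^{-R}/20$. Suppose that $\Delta=20e^R\varepsilon$ satisfies (12). If a formula of depth $k$ and size $s$ has error at most $\varepsilon$ on every claim $b_V$, then*

$$
s\ge n^{(m-1)/(8k)-1/4}.
$$

*Proof.* We may assume $k\le m$, since otherwise the exponent is negative. As $\Delta\le1$,

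$$
\beta:=\chi(1-e^{-\Delta})\ge e^{-R}\Delta/2=10\varepsilon.
$$

The error in Lemma 2 is $O(n^{-1/8})$, hence at most $\varepsilon/2$ for large $n$. Proposition 2 and (14) then give

$$
\mathrm E_\psi P(b_\psi)\ge\chi e^{-\Delta}+0.9\beta-\frac\varepsilon2,\qquad
\mathrm E_MP(b_M)\le\chi e^{-\Delta}+0.2\beta+\frac\varepsilon2.
$$

The first average exceeds the second by at least $6\varepsilon$.

Apply Lemma 1, with $\bar F=s$ and $\eta=\varepsilon$, to reduce the given formula to depth one. Here $T=\lceil4s^3k^2/\varepsilon^2\rceil\le s^3n$. The new formula has error at most $2\varepsilon$ on every $b_V$, and its size is at most $s^{4k}n^k$.

If this size were below $u^{m-1}$, Proposition 3 would give $6\varepsilon\le4\varepsilon+2/n$. That is impossible because $\varepsilon>1/n$. Therefore $s^{4k}n^k\ge n^{(m-1)/2}$. □

*Proof of the lower bound in Theorem 1.* There is nothing to prove unless $10^{-7}\gamma/(k\varepsilon)>1$. In that case take

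$$
m=\lfloor10^{-6}\gamma/\varepsilon\rfloor-1.
$$

Then $m\ge2$, and $m\le\gamma n^{1/24}\le n^{1/22}$ for large $n$. Also $\theta\ge100\varepsilon/\gamma$, so (10) gives $L\theta\min\{d,\sigma\}\ge25e^R\varepsilon$. Proposition 4 therefore applies, and

$$
\frac{m-1}{8k}-\frac14\ \ge\ \frac{10^{-6}\gamma/\varepsilon-3}{8k}-\frac14\ \ge\ \frac{10^{-7}\gamma}{k\varepsilon}-1.
$$

By Lemma 2, every claim used satisfies $\hat b=b$. □

## 7. EXTENSIONS

With positive margins, the depth needed for polynomial size depends on the accuracy but not on the number of stocks. The next result shows that this is a consequence of the margin requirement itself.

COROLLARY 2. *Suppose that $\lambda_+=\lambda_-=0$ and $R>0$. For large $n$ and all $k\ge1$,*

$$
s^*(n,k,e^{-R}/20)\ge n^{\,n^{1/22}/(8k)-1}.
$$

*At this fixed accuracy, formulas of polynomial size thus need depth $\Omega(n^{1/22})$.*

*Proof.* Here $K=\mathbb R^n$, and Theorem 4 of Cuoco and Liu (2000) gives (4) with $\hat b=b$. Use Case II, where now $d=R$. In that case the Lipschitz hypothesis of Lemma 2 served only to prove $\hat b=b$. We may therefore take $L$ as large as we wish, so that (12) imposes no restriction. Apply Proposition 4 with $m=\lfloor n^{1/22}\rfloor$ and $\varepsilon=e^{-R}/20$. □

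The upper bound does not require independent stocks. Section 4 uses only (4) and the independence of the noise over disjoint time intervals. After each $x_i$ is centered using its own variance, Proposition 1 and the upper bound in (6) hold for every constant nonsingular volatility matrix. The constants do not depend on that matrix.

## 8. CONCLUDING REMARKS

In the market studied here, the two frictions of a margin account have different effects on valuation formulas. The position limit is absorbed by one supremum. The interest costs require order $1/\varepsilon$ nested suprema if the size is to remain polynomial, and Theorem 1 gives the size needed at each smaller depth, up to constants in the exponent. Within the class (5), the control problem of Cuoco and Liu therefore has no substitute of bounded depth and size polynomial in $n$ and $1/\varepsilon$.

The lower bound is a worst-case, asymptotic statement, and its constants are far too small to constrain calculations at customary accuracies. It does not cover formulas that also contain infima, or methods that exploit a symbolic description of the payoff. The best constant in the exponent remains undetermined.

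## APPENDIX

We prove Lemma 1 and Propositions 2 and 3. The last proof borrows two ideas. One is the heavy-edge decomposition of a tree (Sleator and Tarjan 1983). The other is that a random set is likely to contain a member of any well-spread family (Frankston et al. 2021), for which Mossel et al. (2022) gave a second-moment approach.

*Proof of Lemma 1.* Fix $b$. For a history $\mathbf h=(c_1,a_1,\dots,c_j,a_j)$, let $v_j(\mathbf h)$ be the value of the remaining part of (5). Thus $v_m=F$, $v_0=\Phi(b)$, and

$$
v_{j-1}(\mathbf h)=\mathrm E_{c_j}\sup_av_j(\mathbf h,c_j,a).
$$

Divide the stages into $k$ consecutive nonempty blocks of length at most $\lceil m/k\rceil$. For each stage $j$, draw independent copies $c_j^1,\dots,c_j^T$ of $c_j$. For the block with stages $j_0+1,\dots,j_1$, define $\tilde v_{j_1}=v_{j_1}$ and

$$
\tilde v_{j-1}(\mathbf h)=\frac1T\sum_{i=1}^T\sup_a\tilde v_j(\mathbf h,c_j^i,a).
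$$

Let $e_j(c_1,\dots,c_j)$ be the supremum of $|\tilde v_j-v_j|$ over $a_1,\dots,a_j$. For fixed $\mathbf c=(c_1,\dots,c_{j-1})$,

$$
e_{j-1}(\mathbf c)\le\frac1T\sum_ie_j(\mathbf c,c_j^i)
+\max_{a_1,\dots,a_{j-1}}\Big|\frac1T\sum_i\sup_av_j(\mathbf h,c_j^i,a)-v_{j-1}(\mathbf h)\Big|.
$$

The last term is the largest of at most $2^s$ sampling errors for independent variables bounded by $\bar F$. By the maximal inequality for sub-Gaussian variables, its expectation is at most

$$
\bar F\sqrt{2\log(2^{s+1})/T}\le2\bar F\sqrt{s/T}\le\eta/m.
$$

The samples of different stages are independent. Backward induction therefore gives, for every fixed history $\mathbf h$ preceding the block,

$$
|\mathrm E\tilde v_{j_0}(\mathbf h)-v_{j_0}(\mathbf h)|\le(j_1-j_0)\eta/m. \tag{15}
$$

A *policy* for the block assigns a decision $a_j$ to each sequence of sample indices for stages $j_0+1,\dots,j$. Then $\tilde v_{j_0}(\mathbf h)$ is the supremum over policies of the average of $v_{j_1}$ over all index paths through the block.

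Define $\Phi'$ with one stage for each block. Its random element consists of the samples for that block and, except in the first block, a uniformly chosen index path through the preceding block. Its decision is a policy. The chosen paths and policies determine a history up to the last block. The new integrand is the average of $F$ over all index paths through that last block.

Expectations, averages, and suprema do not increase uniform distances. The errors (15) therefore add up to at most $\eta$.

The policies before the last block have at most $2^{sT^{\lceil m/k\rceil}}$ joint values. The new integrand uses at most $sT^{\lceil m/k\rceil}$ payoff values and is bounded by $\bar F$. Its supremum over the last policy is obtained from $\sup_{a_m}F$ by finite maxima and averages, so it is measurable. □

*Proof of Proposition 2.* Under a control in $\mathcal U$, each sensor reading satisfies $z_i\ge B_i(1)$, with equality if $\nu_i\equiv\underline\nu$.

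Each register reading is the sum of a controlled part and a noise. The controlled part is $p(1)$, where $p$ is adapted, starts at zero, and has derivative in $[0,1]$. The noise is normal with variance $\sigma^2/(d^2H)$ and does not depend on the control. Since $H\theta^2$ is at least a constant times $n^{1/4-1/11}$, for large $n$ we have

$$
\Pr(\text{some register noise exceeds }\theta\text{ in absolute value})
\le2n\,e^{-Hd^2\theta^2/(2\sigma^2)}\le0.04. \tag{16}
$$

We also use the following identity, valid for any $\mathcal F_t$-measurable angle $y$:

$$
\mathrm E[\cos(B_i(1)-y)\mid\mathcal F_t]=e^{-(1-t)/2}\cos(B_i(t)-y). \tag{17}
$$

*Part (a).* Keep the sensor controls at $\underline\nu$. At time $t_j$, let $y_{ji}$ be the grid angle nearest to $B_i(t_j)$ modulo $2\pi$, and let $\alpha_j=\psi(y_1,\dots,y_j)$. For each bit due at $t_j$, run the appropriate register at unit speed from $t_j$ onward. Keep the registers at rest otherwise.

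The resulting record $\omega$ follows $\psi$, and all controlled parts reach their targets exactly.

For fixed $j$, the variables $\cos(B_i(1)-y_{ji})-B_i(1)$ are independent and have variance at most 4. By (17), their mean is at least

$$
e^{-(1-t_j)/2}-\frac{\pi^2}{2G^2}\ge e^{-(1-t_j)/2}-\theta.
$$

By Chebyshev's inequality, (11) exceeds $\theta$ with probability at most $4m/(N\theta^2)\le0.04$. Together with (16), this gives $D(X^\nu,\omega)\le\theta$ with probability at least $0.92$.

*Part (b).* Fix $\nu\in\mathcal U$, and put $t_j'=t_j+9\theta<1$.

*Step 1: Each bit is determined by time $t_j'$.* Let $p$ and $\bar p$ be the controlled parts of the two registers for a bit due at $t_j$. Set this bit equal to 1 if $p(t_j')>\bar p(t_j')$, and to 0 otherwise. This defines a random record $\omega^*=(y_1,\alpha_1,\dots,y_m,\alpha_m)$ in which $(y_j,\alpha_j)$ is $\mathcal F_{t_j'}$-measurable.

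Let $\mathcal E$ be the event that $\phi_V(X^\nu)>0$ and all register noises are at most $\theta$ in absolute value. On $\mathcal E$ there is a record $\omega$ with $V(\omega)=1$ and $D(X^\nu,\omega)<2\theta$. The controlled parts then end within $3\theta$ of their targets under $\omega$. If a bit of $\omega$ due at $t_j$ equals 1, then

$$
p(t_j')\ge p(1)-(1-t_j')\ge6\theta>3\theta\ge\bar p(1)\ge\bar p(t_j').
$$

The case of a zero bit is symmetric. Hence $\omega=\omega^*$ on $\mathcal E$.

*Step 2: The reports are accurate.* The function $z\mapsto\cos(z-y)-z$ is nonincreasing. On $\mathcal E$ we therefore have, for every $j$,

$$
\frac1N\sum_i\big[\cos(B_i(1)-y_{ji})-B_i(1)\big]\ge e^{-(1-t_j)/2}-4\theta.
$$

Given $\mathcal F_{t_j'}$, the $N$ cosines are independent and bounded by one. Apply Chebyshev's inequality to their average for each $j$, and once to $N^{-1}\sum_iB_i(1)$. Outside an event of probability at most $(m+1)/(N\theta^2)\le0.02$, each cosine average is within $\theta$ of its conditional mean, and $|N^{-1}\sum_iB_i(1)|\le\theta$.

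On the remaining part of $\mathcal E$, (17) gives, for every $j$,

$$
\frac1N\sum_i\cos(B_i(t_j')-y_{ji})\ge e^{-9\theta/2}-6\sqrt e\,\theta\ge1-15\theta. \tag{18}
$$

*Step 3: A report listed in advance is unlikely to be accurate.* Let $j\ge2$. Given $\mathcal F_{t_{j-1}'}$, the variables $B_i(t_j')$ are independent normals with variance $h$.

The sum of a unimodal density over a lattice of spacing $2\pi$ is at most its maximum plus $1/(2\pi)$. Modulo $2\pi$, each of these variables therefore has density at most $(2\pi h)^{-1/2}+(2\pi)^{-1}\le h^{-1/2}$.

Also $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$. Apply Markov's inequality to $\exp\{-\sum_i(1-\cos(B_i(t_j')-y_i))/(15\theta)\}$. The conditional probability that a fixed report $y$ satisfies (18) is then at most

$$
e^N\Big(h^{-1/2}\int_{\mathbb R}e^{-2v^2/(15\pi^2\theta)}\,dv\Big)^N
=\Big(e\sqrt{\frac{15\pi^3\theta}{2h}}\Big)^N\le2^{-N}.
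$$

The list attached to $(y_1,\alpha_1,\dots,y_{j-1},\alpha_{j-1})$ is $\mathcal F_{t_{j-1}'}$-measurable and has at most $n$ members. The probability that, for some $j$, one of its members satisfies (18) is thus at most $mn2^{-N}\le0.01$.

On $\mathcal E$ we have $V(\omega^*)=1$, so sparsity places some $y_j$ on its list. Combining (16) with Steps 2 and 3 gives

$$
\Pr(\phi_V(X^\nu)>0)\le0.04+0.02+0.01<0.1.\qquad\square
$$

*Proof of Proposition 3.* Fix the value of $c_1$, and write $\Psi(b)=\sup_aF(c_1,a;b)$. It suffices to prove the inequality for $\Psi$ and then integrate over $c_1$.

Let $\eta>0$. For each $\psi$, choose $a_\psi$ with $F(c_1,a_\psi;b_\psi)\ge\Psi(b_\psi)-\eta$. By (13), this evaluation of $F$ consults $V_\psi$ on a set $Q_\psi$ of at most $s$ records. Any $V$ that agrees with $V_\psi$ on $Q_\psi$ produces the same evaluation points and values. For such a $V$,

$$
\Psi(b_V)\ge\Psi(b_\psi)-\eta. \tag{19}
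$$

*Step 1: An event on which $V_M$ and $V_\psi$ agree on $Q_\psi$.* Let $Q_\psi^+$ consist of the records in $Q_\psi$ that follow $\psi$, and put $C_\psi=Q_\psi\setminus Q_\psi^+$.

The *weight* of a node or link is the number of records of $Q_\psi^+$ on which it lies. Call a link *heavy* if its weight exceeds $1/u$ times that of the node it leaves. At most $u-1$ heavy links leave any node.

Every record in $Q_\psi^+$ has a heavy link on it. Otherwise the node weights along the record would fall by a factor of at least $u$ at each of $m-1$ steps. Its first node would then have weight at least $u^{m-1}>s$, which is impossible.

Let $A_\psi$ consist of all nodes on records of $Q_\psi^+$ and all heavy links. It has at most $2ms$ elements and is disjoint from $C_\psi$. On the event

$$
\mathcal E_\psi=\{A_\psi\subset M,\ C_\psi\cap M=\emptyset\},
$$

the function $V_M$ equals one on $Q_\psi^+$ and zero on $C_\psi$. Thus (19) holds on $\mathcal E_\psi$ with $V=V_M$.

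*Step 2: The sets $A_\psi$ are well spread.* Let $I$ be a fixed set of nodes and links that is contained in $A_\psi$ for at least one $\psi$. Collect the nodes in $I$ and the nodes left by links in $I$. Each collected node accounts for at most $u$ elements of $I$, so there are at least $\#I/u$ of them.

These nodes follow a common rule, so they have distinct sequences of reports. The inclusion $I\subset A_\psi$ forces all of them to follow $\psi$. It therefore prescribes at least $\#I/u$ independent uniform labels, and

$$
\Pr_\psi(I\subset A_\psi)\le2^{-\ell\,\#I/u}=q^{2\#I}. \tag{20}
$$

For all other sets $I$, the probability is zero.

*Step 3: The second moment.* Define the following functions of $M$:

$$
Z_\psi=\frac{1_{\mathcal E_\psi}}{\Pr_M(\mathcal E_\psi)},\qquad Z=\mathrm E_\psi Z_\psi.
$$

Then $\mathrm E_MZ=1$. For two rules $\psi$ and $\psi'$, independence of the memberships in $M$ gives

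$$
\mathrm E_M[Z_\psi Z_{\psi'}]\le q^{-\#(A_\psi\cap A_{\psi'})}(1-q)^{-s},
$$

the left side being zero if the two events are incompatible. For fixed $\psi$, (20) yields

$$
\mathrm E_{\psi'}\,q^{-\#(A_\psi\cap A_{\psi'})}
\le\sum_{I\subset A_\psi}q^{-\#I}\Pr_{\psi'}(I\subset A_{\psi'})\le(1+q)^{2ms}.
$$

We have $q\le n^{-3m}$, $s\le n^{m-1}$, and $m\le n/2$. In particular $4msq\le1$, so

$$
\mathrm E_MZ^2\le e^{4msq}\le1+8msq.
$$

By Step 1, $\Psi(b_M)Z_\psi\ge(\Psi(b_\psi)-\eta)Z_\psi$ for all $\psi$ and $M$. Averaging over both gives

$$
\mathrm E_M[\Psi(b_M)Z]\ge\mathrm E_\psi\Psi(b_\psi)-\eta.
$$

Finally, $|\Psi|\le s$, so the Cauchy–Schwarz inequality gives

$$
\big|\mathrm E_M[\Psi(b_M)(Z-1)]\big|\le\sqrt{8ms^3q}\le\sqrt{8m/n^3}\le2/n.
$$

Combining the last two displays and letting $\eta\downarrow0$ proves the proposition. □
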